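# Optimal Overlapping Community Detection in Weighted Graphs with Almost as Many Communities as Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the mixed membership stochastic blockmodel, each of $n$ nodes divides its membership among $k$ communities according to a Dirichlet distribution with parameter $\alpha$. The model produces no pure nodes, so even the exact weighted graph determines the memberships only approximately. In this paper, we find the best possible approximation when memberships are sparse. The optimal entrywise error is $(k/n)^{(1+o(1))/\alpha}$ whenever $k\alpha$ and $(1-k/n)/\alpha$ exceed a fixed power of $\log n$. The exponent is larger by a factor of about $k$ than the one obtained from almost pure nodes. If $\alpha^2$ is also below $1/k-1/n$ by a power of $\log n$, this error is attained by solving at most $2n^2$ linear programs. The interaction matrix may be any invertible matrix, and the number of communities may be as large as $n-\operatorname{polylog}(n)$.

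## 1 Introduction

The groups found in social and biological networks tend to be numerous and to overlap. A standard description of such networks is the *Mixed Membership Stochastic Blockmodel (MMSB)* of Airoldi et al. (2008). It has a node-community matrix $\Theta\in[0,1]^{n\times k}$, whose rows are independent Dirichlet$(\alpha,\dots,\alpha)$ vectors, and a $k\times k$ interaction matrix $B$. The edge weights are the entries of
$$P=\Theta B\Theta^\top .$$
For small $\alpha$, and up to logarithmic factors, a node has appreciable membership in $k\alpha$ communities and a community has $n\alpha$ appreciable members.

Most recovery guarantees assume that each community has a *pure node*, which belongs to no other community. The Dirichlet distribution never produces one. Majmudar and Vavasis (2020) removed the assumption by showing that a linear program (LP) anchored at an almost pure node approximately returns a column of $\Theta$. Almost pure nodes are rare, however. Their error bound decays like $n^{-1/((k-1)\alpha)}$, and for $\alpha\le 1$ it requires $n$ to be at least of order $k^{(k-1)\alpha}$. As they point out, the protein interaction networks in their experiments have too many communities for this theory to apply. Two questions remain: how many communities can be recovered, and how accurately?

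**Our Contributions:** We answer both questions for sparse memberships. The best possible entrywise error is $(k/n)^{(1+o(1))/\alpha}$, and this law persists until $n-k$ is within logarithmic factors of the size $n\alpha$ of one community. It has a simple interpretation: the graph determines a column of $\Theta$ down to roughly its $k$-th smallest entry, and no further. When $\alpha^2\ll 1/k-1/n$, we reach this accuracy by linear programming, even if no node is remotely pure. The main tool is a martingale estimate for the left kernel of a sparse and nearly square random matrix.

**Existing Provable Methods:** Mao et al. (2021) obtain row-wise bounds under the pure nodes assumption. Huang and Fu (2019) prove identifiability under a weaker scattering condition, which still requires exact zeros in $\Theta$. The tensor method of Anandkumar et al. (2014) handles Dirichlet memberships and needs only one unweighted graph, but assumes $n\gtrsim k^2(k\alpha+1)^2$. Work on learning a simplex from uniform samples (Anderson et al., 2013; Najafi et al., 2021; Li et al., 2026) concerns the dense case $\alpha=1$. The exponent $1/\alpha$ is familiar from endpoint estimation and one-sided regression in fixed dimension (Hall, 1982; Smith, 1994).

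The closest algorithmic work is on dictionary learning. Spielman et al. (2012) recover an exactly sparse random $n\times k$ matrix with symmetric entries from its range by LPs, for densities up to order $k^{-1/2}$. After work of Luh and Vu (2016), Adamczak (2016) and Błasiok and Nelson (2016) showed that $n\gtrsim k\log k$ suffices. From these papers we take two ideas: anchoring the LP at pairs of rows, and first confining its solution to the columns that those rows use. Our second stage resembles the iterative support detection of Wang and Yin (2010). Kernels of random matrices have been studied by other methods, for instance by Nguyen and Vu (2018) and Rudelson and Tikhomirov (2019). Lemma B.5 adapts the compressible/incompressible dichotomy of Rudelson and Vershynin (2008).

**Notation:** The columns of $\Theta$ are $\theta_j$ and its entries are $\theta_{aj}$. The $N$-th smallest entry of $\theta_j$ is $\theta_j^{(N)}$. The all-ones vector is $e$, the coordinate vectors are $e_a$, and $c_j=e^\top\theta_j$. For a set $S$, $x_S$ is the restriction of $x$ and $x(S)=\sum_{a\in S}x_a$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $X^+$ for the pseudoinverse. The distance between two subspaces is the spectral norm of the difference of their orthogonal projectors. Throughout,
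$$\ell=\log^2 n,\qquad \tau=\exp(-\ell),$$
and $n$ exceeds a large absolute constant. The letters $C,c$ denote positive absolute constants that may change. We write $O^*(u)$ for a quantity bounded entrywise by $n^Cu$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $n^C\exp(-c\ell)$. This notion is stable under polynomially many intersections.

## 2 Proposed Work

### 2.1 Problem Formulation

We are given $P$, $k$ and $\alpha$. The matrix $B$ is unknown and invertible. The error of an estimate is
$$\operatorname{err}(\hat\Theta,\Theta)=\min_{\pi}\max_{j}\|\hat\theta_j-\theta_{\pi(j)}\|_\infty ,$$
where $\pi$ ranges over permutations of $[k]$. We work under the condition
$$k\alpha\ge1,\qquad n\alpha\ge\ell^{14},\qquad n-k\ge n\alpha\,\ell^{14}.\tag{A}$$
The second inequality gives each community polylogarithmically many members. Up to logarithmic factors, the third only asks that $(k/n)^{1/\alpha}$ be small. The efficient algorithm needs in addition
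$$\alpha^2\ell^{14}\le \frac1k-\frac1n .\tag{B}$$
We have not optimized the powers of $\ell$. Define
$$k_*=\max\{k,\ell^{10}/\alpha\},\qquad N_*=\lceil k_*(1+\alpha\ell^{10})\rceil,\qquad \varepsilon_*=(k_*/n)^{(1-1/\ell)/\alpha}.$$

**Identifiability:** Without pure nodes, different parameters can give the same $P$ (Mao et al., 2021). Majmudar and Vavasis therefore introduced *near identifiability*, which asks that two typical membership matrices giving the same $P$ be close. Corollary 3.2 establishes this at the optimal scale.

### 2.2 LP+Peel Recovery Algorithm

The algorithm uses only the subspace $V=\operatorname{range}(P)=\operatorname{range}(\Theta)$. Its first stage solves, for each pair $J$ of distinct nodes, the LP of Majmudar and Vavasis with the anchor replaced by $J$:
$$\min\ e^\top x\quad\text{s.t.}\quad x\ge0,\quad x(J)\ge1,\quad x\in V. \tag{P}$$
The second stage refines each community separately. An accurate estimate reveals which of the remaining nodes has the largest membership. Removing that node from the objective improves the estimate, which then reveals the next node.

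**Algorithm 1: LP+Peel.** *Input:* $V,k,\alpha$. *Output:* $\hat\Theta$.

1. For every pair $J$, solve (P) and scale the solution to have sum one.
2. Discard each vector within 1-norm distance $n^{-3}$ of an earlier one.
3. Apply Peel to each remaining vector, and let the results be the columns of $X$.
4. Return $\hat\Theta=X\operatorname{diag}(X^+e)$.

**Algorithm 2: Peel.** *Input:* $V$, $N_*$ and a vector $x^0$. *Output:* a refined vector.

1. Set $Z=\{a:x^0_a\le\sqrt\tau\}$.
2. Let $x$ minimize $\|x_Z\|_1$ subject to $x\in V$ and $e^\top x=1$.
3. If $|Z|\le N_*$, return $x$. Otherwise delete from $Z$ a node maximizing $x_a$ over $Z$, and go to step 2.

At most $2n^2$ LPs are solved, each with $O(n)$ variables and constraints.

## 3 Theoretical Guarantees

**Theorem 3.1.** *Suppose that (A) holds.*

*(a) There is an estimator which, for every invertible $B$, satisfies*
$$\operatorname{err}(\hat\Theta,\Theta)\le (k_*/n)^{(1-1/\ell)/\alpha}$$
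*with probability at least $1-1/n$.*

*(b) If (B) also holds, LP+Peel is such an estimator.*

*(c) For every estimator there is a positive definite $B\in[0,1]^{k\times k}$, of condition number at most 2, for which*
$$\operatorname{err}(\hat\Theta,\Theta)\ge (k/n)^{(1+1/\ell)/\alpha}$$
*with probability at least $1-1/n$.*

If $k\alpha\ge\ell^{10}$, then $k_*=k$, and the logarithms of the two bounds agree up to a factor $1+o(1)$. They also agree if $n/k$ grows faster than every power of $\log n$. In the remaining cases they are within a factor of 4.

For example, if $k=n/2$ and $\alpha=n^{-2/3}$, then every membership tends to zero, and LP+Peel attains the optimal error $2^{-(1+o(1))n^{2/3}}$. Both conditions also hold for $\alpha=\ell^{15}/n$ and $k=n-\lceil\ell^{45}\rceil$. By comparison, at $k=n$ every graph has the trivial explanation $\Theta=I$, $B=P$.

The proof gives the following form of near identifiability.

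**Corollary 3.2.** *Under (A), there is a set $\mathcal G$ of membership matrices, of probability at least $1-1/n$, with the following property. If $\Theta,\Theta'\in\mathcal G$ and $\Theta B\Theta^\top=\Theta'B'\Theta'^\top$ for invertible $B,B'$, then $\operatorname{err}(\Theta',\Theta)\le\varepsilon_*$.*

We analyze the two stages separately.

**Theorem 3.3.** *Under (A) and (B), the following holds with probability at least $1-n^{-2}$. For every pair $J$, the ratio $\theta_j(J)/c_j$ has a unique maximizer $j$, and every community arises in this way. If $V$ is within distance $\delta\le n^{-C}$ of $\operatorname{range}(\Theta)$, then (P) has an optimal solution, and every optimal $x$ satisfies*
$$x/e^\top x=\theta_j/c_j+O^*(\tau+\delta).$$

**Theorem 3.4.** *Under (A), the following holds with probability at least $1-n^{-2}$. For every $j$, every $x^0$ with $\|x^0-\theta_j/c_j\|_\infty\le\tau^{2/3}$, and every $V$ within distance $\exp(-n^2)$ of $\operatorname{range}(\Theta)$, Peel returns $\theta_j/c_j+O^*(\tau\,\theta_j^{(N_*)})$.*

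In particular, $V$ is needed only to polynomially many bits. Larger noise is also tolerated. Suppose that $A$ is observed instead of $P$, and let $V$ be spanned by its top $k$ left singular vectors. Inequality (2) below gives $\sigma_k(\Theta)\ge n^{-2}$, so $\delta=O^*(\|A-P\|/\sigma_{\min}(B))$. If $\delta\le n^{-C}$, Algorithm 1 with Peel omitted then has error $O^*(\tau+\delta)$.

Both theorems rest on the next result. It says that a prescribed signed sum over a small set of nodes is dominated by the mass on the other nodes, even when the matrix is nearly square.

**Theorem 3.5.** *Let $N\le n$, $\alpha\le1$, $K\alpha\ge1/2$ and $N\alpha\ge\ell^{10}$. Let $\Phi$ be an $N\times K$ matrix with independent Dirichlet$(\alpha,\dots,\alpha)$ rows. Fix $T\subset[N]$ with $1\le|T|\le(N-K)/\ell^8$, and fix $v\in[-1,1]^T$. Then w.o.p. every $h=\Phi y$ satisfies*
$$|v^\top h_T|\le\tfrac1{10}\|h_{T^c}\|_1,\qquad \|y\|_\infty\le n\|h_{T^c}\|_1. \tag{1}$$

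Taking $\Phi=\Theta$ shows that under (A), w.o.p.
$$\|y\|_\infty\le n\|\Theta y\|_1\quad\text{for all }y.\tag{2}$$

## 4 Conclusions

For sparse memberships, the accuracy available in a weighted MMSB graph is set by the nodes that almost avoid a community, and pure nodes play no role. Our results are asymptotic and concern accurately observed weights. They do not cover constant $\alpha$ or a single unweighted graph. The main open question is computational. For $k$ close to $n$, the optimal error is attainable once $n-k\gg k\alpha$, while our efficient initialization needs $n-k\gg(k\alpha)^2$. We do not know whether this gap is inherent.

# Appendix

Condition (A) is in force in all statements about $\Theta$. It implies $1/n\le\alpha\le\ell^{-14}$ and $k\ge\ell^{14}$. We say that node $a$ *touches* community $j$ if $\theta_{aj}>\tau$.

We use two standard properties of the Dirichlet distribution. First, $\Theta=D^{-1}G$, where $G$ has independent Gamma$(\alpha)$ entries and $D$ is the diagonal matrix of its row sums. The $D_a$ are Gamma$(k\alpha)$ variables independent of $\Theta$. Second, if some coordinates of a Dirichlet vector are deleted and the rest are renormalized, the result is Dirichlet and independent of the deleted coordinates. This is called *neutrality*.

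Appendix A uses the estimates of Appendix B, which is independent of it.

## A LP Analysis

For a pair $J$, write $r_p=\theta_p(J)$ for $p\in[k]$. Let $j$ maximize $r_p/c_p$, and put $\beta=c_j/r_j$. Since $\sum_pr_p=2$, Lemma B.2 gives, w.o.p., $1\le\beta\le n$ and $r_j\ge1/k$.

**Lemma A.1.** *With probability at least $1-n^{-3}$, every pair $J$ satisfies $r_j/c_j-r_p/c_p\ge n^{-20}$ for all $p\ne j$.*

*Proof.* Some $a\in J$ has $\theta_{aj}\ge1/(2k)$. Fix $J$, $a\in J$ and any two communities $j\neq p$. Condition on the other rows and on the ratios among the entries of row $a$ other than $t=\theta_{aj}$. By neutrality, $t$ keeps its distribution. By Lemma B.2 we may assume $\theta_j(J^c)\ge1/2$.

As a function of $t$, the ratio $r_j/c_j$ has derivative $\theta_j(J^c)/c_j^2\ge1/(2n^2)$, while $r_p/c_p$ is nonincreasing. Hence the values $t\ge1/(2k)$ at which the ratios differ by at most $n^{-20}$ form an interval of length at most $4n^{-18}$. By (6), it has probability at most $Cn^{-8}$. There are at most $n^4$ choices of $(J,a,j,p)$. ∎

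**Lemma A.2.** *Under (B), w.o.p. every community is the maximizer for some pair.*

*Proof.* Fix $j$. We first show that
$$\Pr\big(\theta_{aj}\ge\tfrac23\max_p\theta_{ap}\big)\ge \frac{c\,(k\alpha)^{1/4}}{k\log n}.$$
By symmetry the probability is at least $1/k$, which suffices if $k\alpha\le4^8$. Otherwise let $u=\frac34\log(k\alpha)$. Then $\Pr(G_{aj}\ge u)\ge c\alpha \exp(-u)/u$. Independently, some other entry of the row exceeds $3u/2$ with probability at most $2k\alpha \exp(-3u/2)\le1/2$. This proves the claim.

On this event $\theta_{aj}\ge2/(3k)$. By the pigeonhole principle there is a number $q\ge2/(3k)$ such that
$$q\le\theta_{aj}\le1.1q,\qquad \max_p\theta_{ap}\le1.65q$$
has probability at least $c(k\alpha)^{1/4}/(k\ell)\ge\ell^2/n$. So w.o.p. at least $2\ell$ nodes have this property. Given their identities, their rows are independent and symmetric in the coordinates $p\ne j$.

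Split these nodes into disjoint pairs. By Lemma B.2 and (B), the two nodes of a pair touch a common $p\neq j$ with probability at most $(Ck\alpha\ell)^2/(k-1)+o(1)\le1/2$. So w.o.p. some pair does not. For that pair, $r_j\ge2q$ and $r_p\le1.65q+\tau$ for $p\ne j$. Since $c_j/c_p\le1.11$, its maximizer is $j$. ∎

**Proof of Theorem 3.3.** By Lemmas A.1 and A.2, it remains to analyze (P) for a fixed pair $J$.

*Partition of the nodes.* Condition on the two rows in $J$, and let $L$ be the set of communities that they touch. W.o.p. $j\in L$ and $|L|\le Ck\alpha\ell\le k/2$. Among the nodes outside $J$, define three kinds of sets:

- $T$ consists of those that touch some community in $L$;
- $W$ consists of those that touch none;
- for $p\in L$, $S_p\subset T$ consists of those that touch $p$ and no other community in $L$.

A node touches a given community with probability at most $2\alpha\ell$. So w.o.p. $|T|\le Cnk\alpha^2\ell^2\le C(n-k)\ell^{-12}$.

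For $p'\ne p$ we have $\mathbb E[\theta_{ap}\mid\theta_{ap'}]\le1/(k-1)$. Hence, by (B),
$$\mathbb E\big[\theta_{ap}\mathbf 1\{a\in S_p\}\big]\ge\frac1k-\tau-\frac{2\alpha\ell|L|}{k-1}=\frac{1-o(1)}k .$$
The truncated Chernoff bound used for $c_p$ in Lemma B.2 now gives $s_p:=\theta_p(S_p)\ge0.9\,n/k\geq c_p/2$ w.o.p.

*A dual certificate.* For $p\in L$, put $\lambda_p=(c_p-\beta r_p)/s_p\in[0,2]$. Since $\beta\ge1$ and $s_p\le c_p$, Lemma A.1 gives $\lambda_p\ge n^{-20}$ for $p\ne j$. Let $u\in\mathbb R^n$ equal $\lambda_p$ on $S_p$, one on $W$, and zero elsewhere. Define
$$g(x)=e^\top x-\beta x(J)-u^\top x=(1-\beta)x(J)+\sum_{a\in T}(1-u_a)x_a .$$
The first expression shows that $g(\theta_p)=O^*(\tau)$ for $p\in L$.

Let $x=\Theta y$ satisfy $x\ge0$, $x(J)\ge1$ and $e^\top x\le\beta+\delta'$, where $0\le\delta'\le1$. By (2), $y=O^*(1)$. Put $h=\sum_{p\notin L}y_p\theta_p$. Then $h(J)=O^*(\tau)$ and $\|h_W\|_1=x(W)+O^*(\tau)$.

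Condition also on the columns in $L$, which fixes $T$ and $u$. By neutrality, for $a\notin J$,
$$h_a=\omega_a(\Phi y_{L^c})_a,\qquad \omega_a=1-\sum_{p\in L}\theta_{ap},$$
where $\Phi$ is an independent $(n-2)\times(k-|L|)$ Dirichlet matrix. We have $\omega_a\ge1/2$ on $W$. Theorem 3.5 with $v_a=(1-u_a)\omega_a$ gives w.o.p., for all such $x$ at once,
$$|g(x)|\le\tfrac15x(W)+O^*(\tau),\qquad \|y_{L^c}\|_\infty\le2n\|h_W\|_1 .$$
Therefore
$$\delta'\ge e^\top x-\beta x(J)=u^\top x+g(x)\ge\tfrac45x(W)+\sum_{p\in L}\lambda_px(S_p)-O^*(\tau).$$
Since $x\geq0$, it follows that $x(W)$, and hence $y_{L^c}$, is $O^*(\tau+\delta')$. The same bound holds for $x(S_p)$ when $p\in L\setminus\{j\}$. As $x(S_p)=s_py_p+O^*(\tau+\delta')$, it holds for these $y_p$ too. Using $e^\top x\ge1$, we conclude that
$$x/e^\top x=\theta_j/c_j+O^*(\tau+\delta'). \tag{3}$$

*Perturbation.* Let $\Pi$ and $\Pi_V$ project onto $\operatorname{range}(\Theta)$ and $V$, and let $t=2n\delta$. Recall that $e=\Theta e$. The vector $\Pi_V(\theta_j/r_j+te)$ dominates $\theta_j/r_j$ entrywise. It is therefore feasible for (P), with value at most $\beta+2nt$. So an optimum $\hat x$ exists, and $\|\hat x\|\le2n$. The vector $x=\Pi\hat x+te$ dominates $\hat x$ and equals $\hat x+O^*(\delta)$. Apply (3) to it with $\delta'=3nt$. ∎

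**Proof of Theorem 3.4.** By (6), with probability at least $1-Cn^{-3}$, any two entries of the same column differ by at least $n^{-12}$ times the larger. Assume this *gap property*. Fix $j$ and put $x^\circ=\theta_j/c_j$. Let $Z_N$ be the set of nodes carrying the $N$ smallest entries of $\theta_j$.

*The initial set.* Suppose that $a\in Z$, $b\notin Z$ and $x_a^\circ>x_b^\circ$. Then $x_b^\circ\ge\sqrt\tau/2$ and $x_a^\circ-x_b^\circ\le2\tau^{2/3}$, contradicting the gap property. So the initial set is $Z_{N_0}$ for some $N_0$, and $\theta_j=O^*(\sqrt\tau)$ on it. It contains every node that does not touch $j$. Thus $N_0\ge n-Cn\alpha\ell\ge N_*$, by Lemma B.2 and (7).

*One iteration.* Fix $N\ge N_*$, and let $t=\lceil2N\alpha\ell\rceil$ and $T=Z_N\setminus Z_{N-t}$. Since $N-k\ge N\alpha\ell^{10}/2$, we have $t\le(N-k)/\ell^8$. Also $N\alpha\ge\ell^{10}$. Condition on $\theta_j$. By neutrality, Theorem 3.5 applies to the rows $Z_N$ of the other $k-1$ columns, renormalized, with $v_a=1-\theta_{aj}$. W.o.p. its conclusion holds for all $j$ and $N$.

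Now let $N\le N_0$. Consider any $x=x^\circ+\Theta w$ with $e^\top x=1$. Put $h=\sum_{p\ne j}w_p\theta_p$ and $H=\|h_{Z_{N-t}}\|_1$. By (1),
$$|h(T)|\le H/5,\qquad |w_p|\le2nH\quad(p\ne j).$$
Since $\sum_pc_pw_p=0$, also $w_j=O^*(H)$. Hence $x-x^\circ=O^*(H)$, and
$$
\begin{aligned}
\|x_{Z_N}\|_1&\ge x^\circ(T)+h(T)+H-x^\circ(Z_{N-t})-|w_j|\,\theta_j(Z_N)\\
&\ge x^\circ(Z_N)-2x^\circ(Z_{N-t})+H/2 .
\end{aligned}\tag{4}
$$
If $V=\operatorname{range}(\Theta)$, then $x^\circ$ is feasible in step 2. So a minimizer has $H\le4x^\circ(Z_{N-t})$. By Lemma B.3, it equals $x^\circ+O^*(\tau\theta_j^{(N)})$.

Suppose instead that $V$ is at distance $\delta\le\exp(-n^2)$, and let $\hat x$ be a minimizer. The vector $\Pi_Vx^\circ$, scaled to have sum one, is feasible and equals $x^\circ+O^*(\delta)$. Applying (4) to $\Pi\hat x$, which has sum one, gives
$$\hat x-x^\circ=O^*\big(\tau\theta_j^{(N)}+\delta+\delta\|\hat x\|\big).$$
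This forces $\|\hat x\|\le2$. Lemma B.3 gives $\delta\le\tau t_0\le\tau\theta_j^{(N)}$, so the error is again $O^*(\tau\theta_j^{(N)})$.

By the gap property, the two largest entries of $x^\circ$ on $Z_N$ differ by at least $n^{-13}\theta_j^{(N)}$. This is more than twice the error, so step 3 replaces $Z_N$ by $Z_{N-1}$. Induction down to $N_*$ finishes the proof. ∎

## B Concentration Properties of Dirichlet Matrices

**Lemma B.1.** *Let $\theta$ be an entry of $\Theta$, with distribution function $F$. For $t,\eta\in(0,1]$,*
$$n^{-C}t\le F(t)^{1/\alpha}\le n^Ct, \tag{5}$$
$$\Pr\big((1-\eta)t\le\theta\le t\big)\le C\sqrt\eta. \tag{6}$$

*Proof.* Let $b=(k-1)\alpha\in[1/2,n]$. The density of $\theta$ is $\gamma\alpha x^{\alpha-1}(1-x)^{b-1}$, where
$$\gamma=\frac{\Gamma(\alpha+b)}{\Gamma(1+\alpha)\Gamma(b)}=\exp(O(\alpha\log n)).$$
For $x\le n^{-3}$ we have $(1-x)^{b-1}=\exp(O(\alpha))$. This proves (5) for $t\le n^{-3}$, and monotonicity gives it for larger $t$. For (6) we may assume $\eta\le1/2$, and then we integrate the density bound $Cx^{-1}(1-x)^{-1/2}$. ∎

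**Lemma B.2.** *W.o.p. the following statements hold.*

1. *Every entry of $\Theta$ is at most $2\ell/(k\alpha)$, and $0.95\,n/k\le c_j\le1.05\,n/k$ for every $j$.*
2. *Every node touches at most $Ck\alpha\ell$ communities.*
3. *Every column has at most $Cn\alpha\ell$ entries above $\tau$, and at most $s:=\lfloor2n\alpha\ell^2\rfloor$ entries above $\tau^\ell$.*

*Proof.* W.o.p. all $G_{aj}\le\ell$ and all $D_a\ge\tau$. If $k\alpha\ge2\ell$, then also $D_a\ge k\alpha/2$ w.o.p. This gives the entrywise bound, which is trivial for smaller $k\alpha$. Truncating the entries at that bound changes their mean $1/k$ negligibly. Chernoff's inequality then controls $c_j$ with failure probability $2\exp(-cn\alpha/\ell)$.

If $a$ touches $j$, then $G_{aj}>\tau^2$, an event of probability at most $C\alpha\ell$. By (5), $\Pr(\theta>\tau^q)\le1.1\alpha q\ell$ for $q\ge1$. The last two statements follow from Chernoff's inequality. ∎

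**Lemma B.3.** *Let $t_0=(k/n)^{(1+1/(2\ell))/\alpha}$. W.o.p., for every $j$ and every $k\le N\le n$,*
$$\theta_j^{(N-\lceil2N\alpha\ell\rceil)}=O^*(\tau\theta_j^{(N)}),\qquad \theta_j^{(k-1)}>t_0,\qquad \theta_j^{(N_*)}\le\varepsilon_* .$$

*Proof.* By Rényi's representation of order statistics,
$$-\log F(\theta_j^{(N)})=\sum_{i=N}^nE_i/i,$$
where the $E_i$ are independent standard exponentials. With $t=\lceil2N\alpha\ell\rceil$, w.o.p. $\sum_{i=N-t}^{N-1}E_i/i\ge t/(2N)\ge\alpha\ell$. Together with (5), this proves the first claim.

Condition (A) gives
$$1-k_*/n\ge\alpha\ell^{14}/2,\qquad 1-N_*/n\ge\alpha\ell^{14}/4. \tag{7}$$
Hence $N\log(n/N)\ge\ell^5$ for $N\in\{k-1,N_*\}$. For these $N$, the sum has mean $\mu=\log(n/N)+O(1/N)$. By Bernstein's inequality, w.o.p. it deviates by at most $C(\sqrt{\ell\mu/N}+\ell/N)=O(\ell^{-2}\mu)$.

By (7), replacing $N_*$ by $k_*$, or $k-1$ by $k$, changes $\log(n/N)$ by a factor $1+O(\ell^{-4})$. Finally, $\log(n/k_*)/\alpha\ge\ell^{14}/2$, so the factors $n^{\pm C}$ in (5) are absorbed in the exponents. ∎

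We now turn to the kernel estimate. We use the matrix Freedman inequality (Tropp, 2011). Let $\Delta_t$ be $d_1\times d_2$ martingale differences with $\|\Delta_t\|\le b$. Suppose that $\sum_t\mathbb E_{t-1}\Delta_t\Delta_t^\top$ and $\sum_t\mathbb E_{t-1}\Delta_t^\top\Delta_t$ have norm at most $v$. Then some partial sum has norm at least $u$ with probability at most $(d_1+d_2)\exp(-u^2/(2v+2bu/3))$. For $d_1,d_2\le n$, all partial sums are therefore w.o.p. at most
$$C(\sqrt{v\ell}+b\ell).\tag{8}$$

**Lemma B.4.** *Let $X$ be an $N\times K$ matrix, $N\le n$, with i.i.d. entries in $[0,1]$ of variance $\sigma^2$. Let $Q$ project onto the orthogonal complement of $e$ and the columns of $X$. Put $M=N-K-1>0$. Fix a nonempty $T\subset[N]$, and suppose that*
$$\rho^2:=\frac{|T|}M+\frac1{N\sigma^2}\le\ell^{-6}.$$
*Then w.o.p. $Q$ has rank $M$,*
$$\Big\|\frac NM\,Q_{TT}-I\Big\|\le C\ell^2\rho,$$
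*and every column of $X$ is at distance at least $\sigma\sqrt{M/2}$ from the span of the others.*

*Proof.* We reveal the columns one at a time and show that the rescaled projector is almost a martingale. Let $Q_t$ project onto the complement of $e$ and the first $t$ columns. Put $r_t=N-1-t$ and $R_t=(N/r_t)Q_t$. Let $\mathcal S$ consist of $T$ and all singletons. For $S\in\mathcal S$ we have $\|(R_0)_{SS}-I\|\le\rho^2$. Call time $t$ *regular* if $Q_t$ has rank $r_t$ and $\|(R_t)_{SS}\|\le2$ for all $S\in\mathcal S$.

Condition on the past at a regular time $t<K$, and drop the subscript $t$. Let $\xi$ be the next column minus its mean, and let $z=Q\xi$. Since $Qe=0$, whenever $z\neq0$ we have
$$Q_{t+1}=Q-zz^\top/\|z\|^2 .$$

*The coordinates of $z$.* We have $z_S=\sum_b\xi_bQ_{Sb}$. Since $Q$ is a projector,
$$\|Q_{Sb}\|^2\le\|Q_{SS}\|Q_{bb}\le(2r/N)^2,\qquad \sum_b\|Q_{Sb}\|^2=\operatorname{tr}Q_{SS}\le2|S|r/N .$$
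By (8), w.o.p.
$$\|z_S\|\le\Lambda:=C\ell\rho\,\sigma r/\sqrt N\quad\text{for all }S\in\mathcal S. \tag{9}$$
The same argument bounds each $f_a=\sum_{b<a}Q_{ab}\xi_b$ by $\Lambda$.

*The norm of $z$.* Write
$$\|z\|^2-\sigma^2r=\sum_aQ_{aa}(\xi_a^2-\sigma^2)+2\sum_a\xi_af_a.$$
Apply (8) to the first sum with $b=2r/N$ and $v=4\sigma^2r^2/N$. Apply it to the martingale $\sum_a\xi_af_a\mathbf 1\{|f_a|\le\Lambda\}$ with $b=\Lambda$ and $v=N\sigma^2\Lambda^2$. Since $\sigma\sqrt N\ge1/\rho\ge\ell^3$, w.o.p.
$$\|z\|^2=\sigma^2r\,\big(1+O(\ell^{3/2}\rho)\big). \tag{10}$$

*The increment.* Let $\mathcal E$ be the event that (9) and (10) hold. For $S\in\mathcal S$, define
$$Y=\frac N{r-1}\,\frac{z_Sz_S^\top}{\|z\|^2}\,\mathbf 1_{\mathcal E}.$$
Then $0\preceq Y\preceq C\ell^2\rho^2I$. We have $\mathbb E z_Sz_S^\top=\sigma^2Q_{SS}$. The contribution of $\mathcal E^c$ to this expectation is negligible, because $\|z\|^2\le N$ and $\sigma^2,\rho^2\ge1/N$. Using (10) in the semidefinite order gives
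$$\mathbb EY=\frac{R_{SS}}{r-1}+O(\ell^{3/2}\rho/r),\qquad \|\mathbb EY^2\|\le C\ell^2\rho^2/r,$$
with the error measured in spectral norm. On $\mathcal E$ the rank drops by one, and
$$(R_{t+1}-R_t)_{SS}=\frac{R_{SS}}{r-1}-Y=-(Y-\mathbb EY)+O(\ell^{3/2}\rho/r).$$

*Summation.* Stop at the first time that is irregular or at which $\mathcal E$ has failed. W.o.p. the latter never happens. Since $\sum_t1/r_t\le C\sqrt\ell$, the error terms total at most $C\ell^2\rho$. By (8), the martingale part is w.o.p. at most $C(\ell^{7/4}\rho+\ell^3\rho^2)\le C\ell^2\rho$.

Thus $\|(R_t)_{SS}-I\|\le C\ell^2\rho<1$ for all $S\in\mathcal S$, up to and including the stopping time. So no irregular time occurs, and the bound holds at $t=K$. Estimate (10) at the last step gives the distance bound for the last column. By symmetry it holds for every column. ∎

A Gamma$(\alpha)$ variable with $\alpha\le1$ exceeds $\ell$ with probability at most $\tau$. Conditioned on being at most $\ell$, it has variance at least $c\alpha$. After division by $\ell$, Lemma B.4 therefore applies to Gamma matrices, with $\sigma^2\ge c\alpha/\ell^2$. In particular, if $N\alpha\ge c\ell^{10}$ and $|T|\le CM\ell^{-8}$, then w.o.p.
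$$\|(N/M)Q_{TT}-I\|\le C\ell^{-2},\qquad \|Gy\|\ge c\sqrt{\alpha M}\,\|y\|_\infty\ \text{ for all }y. \tag{11}$$

**Proof of Theorem 3.5.** Write $\Phi=D^{-1}G$. W.o.p. all $D_a\le C\ell K\alpha$. The second part of (11), applied to the rows $T^c$, gives the second inequality of (1).

For the first inequality, assign to each $b\in T$ ten companion rows outside $T$, all distinct. Let $U$ be the union of these groups of eleven. Extend $v$ to $\tilde v\in\mathbb R^U$ by giving each companion of $b$ the value $-v_b/10$. Then $\tilde v$ sums to zero on each group, and
$$|v^\top h_T|\le|\tilde v^\top h_U|+\tfrac1{10}\|h_{U\setminus T}\|_1.$$
It suffices to prove that $|\tilde v^\top h_U|\le\frac1{10}\|h_{U^c}\|_1$.

*Interpolating the rows in $U$.* Let $X=[e,G]$, with row blocks $X_U$ and $X_{U^c}$, and put $\Psi=X_UX_{U^c}^+$. By Lemma B.4, w.o.p. $X$ has full column rank and $Q_{UU}$ is invertible. Then $X_{U^c}$ also has full column rank, since no nonzero vector supported on $U$ is annihilated by $Q$. Moreover,
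$$\Psi=-Q_{UU}^{-1}Q_{UU^c}.$$
Indeed, the two sides agree on $\operatorname{range}(X_{U^c})$ because $QX=0$. Both vanish on its orthogonal complement, whose vectors, extended by zero, are fixed by $Q$. Applying (11) to $U\cup\{a\}$ shows that w.o.p. $\|\Psi e_a\|\le C\ell^{-2}$ for all $a\notin U$.

Permuting the rows of $X$ within the groups preserves its law and permutes the coordinates of $\Psi e_a$. Under independent uniform permutations, the groups contribute independent centered terms to $\tilde v^\top\Psi e_a$. Each term is at most twice the norm of $\Psi e_a$ on its group. Hoeffding's inequality gives, w.o.p.,
$$|\tilde v^\top\Psi e_a|\le C\ell^{-3/2}. \tag{12}$$

*Removing the row sums.* Let $w_a\in\mathbb R^K$ consist of the last $K$ coordinates of $X_{U^c}^+e_a$, and put $\zeta_a=\sum_{b\in U}\tilde v_b(\Phi w_a)_b$. Since $\tilde v$ sums to zero,
$$\tilde v^\top\Psi e_a=K\alpha\,\zeta_a+Y,\qquad Y=\sum_{b\in U}\tilde v_b(\Phi w_a)_b\,(D_b-K\alpha).$$
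Condition on $\Phi_U$ and $G_{U^c}$. The $D_b$ with $b\in U$ remain independent Gamma$(K\alpha)$ variables, of kurtosis $3+6/(K\alpha)\le15$. So $Y$ is centered and $\mathbb EY^4\le15(\mathbb EY^2)^2$. Unless $Y=0$, the Cauchy–Schwarz and Hölder inequalities give
$$\Pr(\pm Y\ge0)\ge\frac{(\mathbb E|Y|)^2}{4\,\mathbb EY^2}\ge\frac{(\mathbb EY^2)^2}{4\,\mathbb EY^4}\ge\frac1{60}.$$
Thus $|\tilde v^\top\Psi e_a|\ge K\alpha|\zeta_a|$ with conditional probability at least $1/60$. By (12), w.o.p. $K\alpha|\zeta_a|\le C\ell^{-3/2}$, and hence $D_a|\zeta_a|\le1/10$.

Finally, $h=\Phi y$ implies $y=\sum_{a\notin U}D_ah_aw_a$. Therefore $\tilde v^\top h_U=\sum_{a\notin U}D_a\zeta_ah_a$, which gives the required bound. ∎

The last lemma excludes spurious communities. It replaces Theorem 3.3 when (B) fails. Recall $s$ from Lemma B.2.

**Lemma B.5.** *W.o.p. the following holds. If $\|y\|_\infty\le1$, $\Theta y\ge0$, and at most $s$ entries of $\Theta y$ exceed $\tau^\ell$, then every entry of $y$ is at least $-n^2\tau$.*

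*Proof.* Call an entry of $G$ *strong* if it lies in $[1,2]$. Conditioned on being strong, an entry has density at most $C$. W.o.p. all entries are at most $\ell$ and, by Chernoff's inequality:

- each column has between $cn\alpha$ and $Cn\alpha$ strong entries;
- for any two columns, there are at most $n\alpha\ell^{-10}$ rows in which both exceed $\tau^2$.

Let $t_i$ be the number of $p$ with $|y_p|\ge\tau^i$. Suppose first that $t_1\le\ell^3$. Then each $p$ counted by $t_1$ has a strong entry in a row where the other counted columns are at most $\tau^2$. Nonnegativity of $Gy$ in this row gives $y_p\ge-n^2\tau$, as required.

We show that $t_1>\ell^3$ is w.o.p. impossible. In that case some $1\le i\le1+\log_2n$ has $t_{i+1}\le2t_i$. Put $t=t_i$, and obtain $y'$ by rounding $y$ toward zero to multiples of $\tau^{i+1}$. Then $y'$ has at most $2t$ nonzero entries. At least $t$ of them are *large*, meaning at least $\tau^i/2$ in absolute value. Moreover, there is a set $S$ of $s$ nodes such that
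$$|(Gy')_a|\le n^3\tau^{i+1}\quad\text{for all }a\notin S. \tag{13}$$

*Case 1: $t\le n/\ell^3$.* Given $i$ and $t$, there are at most $\exp(t\ell^2)$ choices of $y'$ and $n^s$ choices of $S$. Fix them. A row has no strong entry in a large column with probability at most $\exp(-c\alpha t)$. If it has one, it satisfies (13) with conditional probability at most $Cn^3\tau$. The rows are independent, so (13) has probability at most $\exp(-cn\min\{\alpha t,1\})$. Now
$$n\min\{\alpha t,1\}\ge\max\{t\ell^3,\,n\alpha\ell^3\},\qquad s\log n\le2n\alpha\ell^{5/2}.$$
So the union bound over $i,t,y',S$ rules out this case w.o.p.

*Case 2: $t>n/\ell^3$.* Fix a partition of $[k]$ into blocks of sizes between $2\ell^6$ and $5\ell^6$. Some block $J$ contains at least $2\ell^3$ large coordinates. Let $G_J$ consist of the columns in $J$, and let $Q$ be the projector of Lemma B.4 for the remaining columns. Then (13) implies
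$$\operatorname{dist}(QG_Jy'_J,\ Q\mathbb R^S)\le n^4\tau^{i+1}, \tag{14}$$
where $\mathbb R^S$ is the space of vectors supported on $S$. This statement involves $y'$ only through $y'_J$.

Let $T$ be the set of rows with a strong entry in $G_J$. It is independent of $Q$, and $|T|\le Cn\alpha\ell^6\le C(n-k)\ell^{-8}$. By (11), w.o.p. $\|Qu\|\ge\|u\|/\sqrt n$ for all $u\in\mathbb R^T$. Condition on $Q$ and on the positions of the strong entries of $G_J$. We may assume that they satisfy this bound and the counts above.

Fix $i$, $S$ and $y'_J$. By inclusion–exclusion over $\lceil\ell^3\rceil$ large columns, there is a set $T'\subset T$ of $q\ge cn\alpha\ell^3\ge2s$ rows, each with a strong entry in a large column. Select one such entry in each row and condition on all other entries. Then $u=(G_Jy'_J)_{T'}$ has independent coordinates with densities at most $C\tau^{-i}$.

Let $\Lambda u$ be the component of $Qu$ orthogonal to $Q\mathbb R^S$. The map $\Lambda$ has at least $q-s$ singular values that are at least $n^{-1/2}$. By the Cauchy–Binet formula, some $q-s$ of its columns have Gram determinant at least $n^{-2(q-s)}$. Condition on the other coordinates of $u$. Event (14) confines $\Lambda u$ to a fixed ball of radius $n^4\tau^{i+1}$, so its probability is at most
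$$(Cn^5\tau)^{q-s}\le\exp(-cn\alpha\ell^4).$$
There are at most $n^{s+2}\exp(C\ell^8)$ choices of $(J,i,S,y'_J)$. The union bound completes the proof. ∎

## C Proof of Main Theorem

We first record the effect of step 4 of Algorithm 1. Suppose that (2) holds and $X=\Theta\operatorname{diag}(\mathbf c)^{-1}+E$, where $\mathbf c=(c_j)_j$ and $\|E\|\le n^{-3}/2$. Then $\sigma_k(X)\ge n^{-3}/2$. Since $X\mathbf c=e+E\mathbf c$, we have $X^+e=\mathbf c-X^+E\mathbf c$. Hence
$$X\operatorname{diag}(X^+e)=\Theta+O^*(\|E\|). \tag{15}$$

**Proof of Theorem 3.1(b).** By (2), distinct vectors $\theta_j/c_j$ are at 1-norm distance at least $n^{-2}$. By Theorem 3.3, step 2 therefore retains exactly one vector for each community, with error $O^*(\tau)$. By Theorem 3.4 and Lemma B.3, Peel reduces this error to $O^*(\tau\varepsilon_*)$. By (15), the final error is $O^*(\tau\varepsilon_*)\le\varepsilon_*$. ∎

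**Proof of Corollary 3.2 and Theorem 3.1(a).** Let $\mathcal G$ be the set of row-stochastic matrices satisfying (2) and the conclusions of Theorem 3.4 and Lemmas B.2, B.3 and B.5. It has probability at least $1-1/n$.

If $\Theta,\Theta'\in\mathcal G$ give the same $P$, they have the same range. Thus $\Theta'=\Theta M$ for an invertible $M$ with $Me=e$. By (2), the entries of $M$ and $M^{-1}$ are at most $n^2$ in absolute value. Apply Lemma B.5 to $\Theta$ with the columns of $M/n^2$, and to $\Theta'$ with the columns of $M^{-1}/n^2$. All entries of $M$ and $M^{-1}$ are then at least $-n^4\tau$. Their rows sum to one, so each row is within $O^*(\tau)$ of a probability vector.

For each $j$, the identity $\sum_p(M^{-1})_{jp}M_{pj}=1$ now forces $M_{pj}\ge1-O^*(\tau)$ for some $p$. That row of $M$ equals $e_j^\top+O^*(\tau)$. So $M$ is within $O^*(\tau)$ of a permutation matrix. After relabelling, $\Theta'=\Theta+O^*(\tau)$.

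Run Peel on the common range, starting from the columns of $\Theta'$ scaled to have sum one, and then apply step 4. These starting vectors satisfy the hypothesis of Theorem 3.4 for both $\Theta$ and $\Theta'$. By Lemma B.3 and (15), the output is within $O^*(\tau\varepsilon_*)$ of both matrices. This proves the corollary.

For part (a), return any member of $\mathcal G$ whose range is $\operatorname{range}(P)$, if one exists. The set $\mathcal G$ is semialgebraic, so this choice can be made measurably. ∎

**Proof of Theorem 3.1(c).** Put $\varepsilon=(k/n)^{(1+1/\ell)/\alpha}$. By (A), $\varepsilon\le\tau t_0$. Say that the estimator *succeeds* if its error is below $\varepsilon$. We choose $B$ at random and bound the average probability of success. By conditioning on its internal randomness, we may assume that the estimator is deterministic.

*The prior.* Let $\mu$ be uniform on the box $[1,1+1/(10k)]^{k-1}$, independently of $\Theta$. Let $M$ have rows $\mu_p^{-1}e_p^\top+(1-\mu_p^{-1})e_k^\top$ for $p<k$, and last row $e_k^\top$. Set $B=MM^\top$. The rows of $M$ are probability vectors and $\|M-I\|\le0.1$, so $B$ has the stated properties.

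Let $Y$ be the $n\times(k-1)$ matrix with entries $Y_{ap}=\theta_{ap}/\mu_p$. Then $\Theta M=[Y,\ e-Ye]$, so $P$ is a function of $Y$. The last community is $\theta_k=x(\mu):=e-Y\mu$. By a change of variables, the density of $\mu$ given $Y$ is
$$f(\mu)\ \propto\ \prod_{p<k}\mu_p^{n\alpha}\prod_{a}x_a(\mu)^{\alpha-1}$$
on the part of the box where $x(\mu)>0$. By Lemma B.2, w.o.p. every column of $Y$ has an entry that is at least $1/(2k)$. Fix such a $Y$, which also fixes $\hat\Theta$.

*A flat direction.* For each set $S$ of at most $k-2$ nodes, choose a unit vector $d_S\in\mathbb R^{k-1}$ with $(Yd_S)_S=0$. Let $\Omega_S$ be the set of $\mu$ in the support of $f$ with $\{a:x_a(\mu)\le t_0\}=S$. These sets are disjoint.

Put $\eta=n^{-6}$. Call $\mu\in\Omega_S$ *good* if it is at distance at least $\eta$ from the boundary of the box and $x_a(\mu)\ge(1+\eta)t_0$ for all $a\notin S$. By Lemma B.3 and (6), the unconditional probability that $\mu$ is a good point of some $\Omega_S$ is at least $1-Cn^{-2}$.

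Let $\mu\in\Omega_S$ be good and let $|u|\le\eta t_0/2$. Moving to $\mu+ud_S$ leaves $x_a$ unchanged for $a\in S$. It changes every other $x_a$ by at most $\eta t_0/2$, since the rows of $Y$ have norm at most one. Hence $\mu+ud_S\in\Omega_S$, and
$$f(\mu+ud_S)\ge(1-\eta)^{nk+n}f(\mu)\ge f(\mu)/2 .$$
If $\mathcal L$ is the line through $\mu$ in direction $d_S$, it follows that
$$f(\mu)\le\frac{2}{\eta t_0}\int_{\Omega_S\cap\mathcal L}f. \tag{16}$$

*The set of successes is short.* Choose $p$ with $|(d_S)_p|\ge k^{-1/2}$, and then $a$ with $Y_{ap}\ge1/(2k)$. Along $\mathcal L$, the entry $\theta_{ap}=\mu_pY_{ap}$ changes at rate at least $1/(2k^{3/2})$. Success requires it to be within $\varepsilon$ of one of the $k$ fixed entries in row $a$ of $\hat\Theta$. So the successful points of $\mathcal L$ have total length at most $4k^{5/2}\varepsilon$.

Integrate (16) over the good successful points of $\mathcal L$, then over all lines parallel to $d_S$, and finally sum over $S$. This gives
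$$\Pr(\text{$\mu$ is good and the estimator succeeds}\mid Y)\le\frac{8k^{5/2}\varepsilon}{\eta t_0}=O^*(\tau).$$
The average probability of success is therefore at most $Cn^{-2}\le1/n$. The same bound holds for some fixed $B$ in the support of the prior. ∎
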